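# Minimax Estimation of the Variance of a Bounded Spherical Noise of Unknown Shape amid Signals of Known Minimum Amplitude

Claude

*Autonomous unpublished manuscript*

**Abstract**

Noise level estimators such as the DATE of Pastor and Socheleau assume Gaussian noise and signals that exceed some minimum amplitude. The present paper studies what can be achieved when the shape of the noise is unknown. The noise is $d$-dimensional, spherically symmetric and bounded in norm by a known constant. The signals are independent of the noise. They have arbitrary distributions, probabilities of presence at most $p\in(0,1)$, and norms at least $\rho$ times the noise bound. Trimming is guaranteed to separate signals from noise only when $\rho>2$. We prove that, for $1<\rho\le2$, the minimax mean absolute error for the noise variance from $N$ independent observations is $N^{-\rho/4+o(1)}$, provided that $d\ge2$ or $p<1/2$. For $\rho\le1$, the variance is not identifiable. When $d=1$ and $1<\rho\le2$, the assumption $p\le1/2$ is exactly what is needed. The error decays polynomially at $p=1/2$, with an exponent that we only bound, and the variance is not identifiable for any $p>1/2$.

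**Index Terms**

Robust statistics, minimax lower bounds, weak sparsity, trimmed estimation, blind deconvolution, high-pass signals.

## I. INTRODUCTION

A receiver must often calibrate its noise level on the very data in which it looks for signals. It knows neither which observations contain a signal nor how the signals are distributed. Pastor and Socheleau [1], building on [2], limit this ignorance by two assumptions: the signals are present with probability at most $p$, and their amplitudes exceed some minimum. They show that censored sample moments recover the standard deviation of Gaussian noise when the sample size and the minimum signal to noise ratio (SNR) tend to infinity. Their $d$-dimensional amplitude trimmed estimator (DATE) takes $p=1/2$ and censors at about half the minimum amplitude. They leave departures from normality as an open question.

When the noise shape is known, censoring is not necessary. A Gaussian noise level can be estimated at logarithmic rates without any minimum amplitude [3], [4], [5]. It is identifiable as soon as the support of the signal distribution has a gap [6]. An isolated atom in a compactly supported signal distribution gives the rate $\exp(-c\log N/\log\log N)$ [7].

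Much less is available when the shape is unknown. Under tail bounds alone, the minimax error does not vanish if a fixed fraction of the observations contain signals [8]. Unknown symmetric noise can be handled when the signal takes two or three values [9], [10], or when its distribution is suitably asymmetric [11]. Another approach requires noise with independent blocks of coordinates and signals with dependent ones [12]. None of these results covers the arbitrary signals of [1].

We therefore keep the two assumptions on the signals and replace normality by spherical symmetry and a bound on the noise amplitude. Let $\rho$ be the ratio of the minimum signal amplitude to this bound. If $\rho>2$, censoring sorts the observations without error, and the censored second moment converges at the rate $N^{-1/2}$. If $\rho\le2$, no threshold is guaranteed to sort them. We show that estimation nevertheless remains possible for every $\rho>1$, and that the best error is $N^{-\rho/4+o(1)}$ for $1<\rho\le2$. This holds for every $p<1$ if $d\ge2$, and for $p<1/2$ if $d=1$. In dimension one, the value $p=1/2$ adopted in [1] is the exact boundary of identifiability. To our knowledge, no rate was previously known in this setting.

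Section II states the results. Section III presents an estimator and discusses noise with Gaussian tails. Section IV gives the examples of non-identifiability, and Section V concludes. The two main proofs are in the appendices.

## II. THEORETICAL BACKGROUND

### A. Preliminary material

We observe independent random vectors $Y_n=\varepsilon_n\Lambda_n+X_n$ of $\mathbb R^d$, $1\le n\le N$, with $\varepsilon_n\in\{0,1\}$. Taking the noise bound as the unit of amplitude, we assume that

**(H1)** for every $n$, the variables $\varepsilon_n$, $\Lambda_n$ and $X_n$ are independent;

**(H2)** $P[\varepsilon_n=1]\le p$, where $0<p<1$;

**(H3)** $\|\Lambda_n\|\ge\rho$ almost surely;

**(H4)** the $X_n$ share an unknown spherically symmetric distribution with $\|X_n\|\le1$ almost surely.

The signals need not be identically distributed. The noise variance is $\sigma_0^2=\mathbb E\|X_1\|^2/d$, and the minimax risk is
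$$R_N=\inf_{\hat\sigma^2}\ \sup\ \mathbb E|\hat\sigma^2-\sigma_0^2|,$$
where the supremum is over all distributions satisfying (H1)–(H4). Positive constants $c$, $C$, and those implied by $O(\cdot)$, depend only on $d,p,\rho$ unless otherwise indicated.

Applying an independent uniform rotation to $\Lambda_n$ does not change the distribution of $\|Y_n\|$. After this operation, the average distribution of the observations is
$$P=f*(\delta_0+\gamma).\tag{1}$$
Here $f$ is the noise distribution multiplied by the average probability of absence. The measure $\gamma$ is spherical, is carried by $\{\|x\|\ge\rho\}$, and has mass at most $q=p/(1-p)$. We call such a pair $(f,\gamma)$ a *model*. Every model is realized by iid observations satisfying (H1)–(H4).

For complex $z$ we write $y=\operatorname{Im}z$ and $\operatorname{sinc}z=(\sin z)/z$. With $\alpha=d/2-1$, define the normalized Bessel and Hankel functions
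$$j(z)=\Gamma(d/2)(2/z)^\alpha J_\alpha(z),\qquad h(z)=\tfrac12\Gamma(d/2)(2/z)^\alpha H^{(1)}_\alpha(z).$$
For $d=1$, these are $\cos z$ and $e^{\mathrm iz}/2$. Let $\omega$ be uniform on the unit sphere. We use the following classical facts [13].

**(B1)** We have $j(z)=\mathbb Ee^{\mathrm iz\omega_1}=1-z^2/(2d)+\cdots$. A spherical measure $m$ thus has Fourier transform $\int j(t\|x\|)\,dm$ at frequencies of norm $t$. Moreover, $j(t)=2\operatorname{Re}h(t)$ for $t>0$, and $h(-\bar z)=(-1)^{d-1}\overline{h(z)}$.

**(B2)** The function $h$ is analytic off the closed negative imaginary half-axis, and $z^{d-1}h(z)$ has a finite limit at $0$. For $y\ge0$ and $|z|\ge a>0$, we have $|h^{(k)}(z)|\le C_{k,a}|z|^{-(d-1)/2}e^{-y}$.

**(B3)** For $0\le r<\|x\|$, we have $\mathbb E\,h(z\|x+r\omega\|)=j(zr)\,h(z\|x\|)$.

### B. A minimax theorem

**Theorem 1:** *Assume (H1)–(H4) with $1<\rho\le2$. The following statements hold for all large $N$.*

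*(i) For every $d$ and $p$,*
$$R_N\ge N^{-\rho/4}(\log N)^{-C}.$$

*(ii) If $d\ge2$, or if $d=1$ and $p<1/2$,*
$$R_N\le N^{-\rho/4}\exp\big(C\sqrt{\log N}\,\log\log N\big).$$

*(iii) If $d=1$ and $p=1/2$, then $R_N\le CN^{-1/6}\log N$.*

*Proof:* See Appendix B for (i), and Section III for (ii) and (iii).

The next result shows that these hypotheses cannot be dropped.

**Theorem 2:** *In each of the following cases, two admissible noise distributions with different variances can produce the same distribution of the observations, so that $\inf_NR_N>0$:*

*(i) $\rho\le1$, for any $d$ and $p$;*

*(ii) $d=1$, $p>1/2$ and $\rho\le2$;*

*(iii) $d=1$, $\rho<2$ and any $p$, if symmetry in (H4) is weakened to $\mathbb EX_n=0$.*

*Proof:* See Section IV.

The lower bound of Theorem 1 uses only iid observations and signals of uniformly bounded energy. The finite-energy assumption of [1] therefore does not improve the exponent.

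The following heuristic explains the thresholds. If two one-dimensional models give the same distribution (1), their Fourier transforms satisfy
$$(\hat f_1-\hat f_2)(1+\hat\gamma_1)=\hat f_2\,(\hat\gamma_2-\hat\gamma_1).$$
The last factor is a high-pass signal. By the theorems of Logan [14] and of Eremenko and Novikov [15], it changes sign with density at least $\rho/\pi$, unless it vanishes identically. The first factor is band-limited, and its zeros have density at most $1/\pi$. For $\rho>1$, the missing zeros must come from $1+\hat\gamma_1$, which can change sign only if $p>1/2$. When $d\ge2$, the function $1+\hat\gamma_1$ tends to $1$ at infinity whatever $p$ is. Zero counting says nothing about rates, and the proofs do not rely on it.

## III. A MINIMUM DISTANCE ESTIMATOR

### A. Preliminary results

For $r\ge0$, set
$$a_z(r)=I(r<\rho-1)\,e^{\mathrm iz}j(zr),\qquad b_z(r)=I(r\ge\rho-1)\,h(zr).$$
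Let $\mathcal Z_\eta=\{z:|z|\le1/\eta,\ y\ge\eta\}$, with the additional constraint $|z|\ge1$ when $d\ge2$. For $z\in\mathcal Z_\eta$, the functions $a_z$ and $b_z$ are bounded by $C$, and their $z$-derivatives by $C/\eta$. Define
$$D_\eta(P,P')=\sup_{z\in\mathcal Z_\eta}\left(\Big|\int a_z(\|x\|)\,d(P-P')\Big|+\Big|\int b_z(\|x\|)\,d(P-P')\Big|\right).$$
This pseudo-distance is non-increasing in $\eta$.

**Lemma 1:** *Let $1<\rho\le2$, let $\eta$ be small enough, and set $L=\log(1/\eta)$. Suppose that two models with noise variances $\sigma_1^2$, $\sigma_2^2$ satisfy $D_\eta(P_1,P_2)\le\eta$.*

*(i) If $d\ge2$ or $p<1/2$, then $|\sigma_1^2-\sigma_2^2|\le\eta^{\rho/2}e^{C\sqrt L\log L}$.*

*(ii) If $d=1$ and $p=1/2$, then $|\sigma_1^2-\sigma_2^2|\le C\eta^{1/3}L^{2/3}$.*

*Proof:* See Appendix A.

### B. The estimator

By the Arzelà–Ascoli theorem, the set of models has a finite $1/N$-net for $D_{1/N}$. Fix such a net.

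**Input:** the norms $\|Y_1\|,\dots,\|Y_N\|$ and the values $p$, $\rho$.

**Output:** an estimate $\hat\sigma^2$ of the noise variance.

1) **[Fit]:** Select a model $P^*$ of the net that is closest, for $D_{1/N}$, to the empirical distribution $\hat P$.

2) **[Value]:** Return the noise variance of this model.

*Proof of statements (ii) and (iii) of Theorem 1:* Let $P$ be the true model (1). Apply Hoeffding's inequality on a grid of $\mathcal Z_{1/N}$ with mesh $N^{-2}$ and $O(N^6)$ points, and use the derivative bound between grid points. With probability at least $1-1/N$, we obtain $D_{1/N}(\hat P,P)\le C\sqrt{(\log N)/N}$. On this event,
$$D_{1/N}(P^*,P)\le2D_{1/N}(\hat P,P)+1/N\le\eta:=C'\sqrt{(\log N)/N}.$$
Since $\eta\ge1/N$, we have $D_\eta(P^*,P)\le\eta$, and Lemma 1 applies. The complementary event contributes at most $1/N$ to the risk. ∎

**Remark 1:** Like the DATE, this estimator uses only the norms of the observations. Unlike the DATE, it needs the minimum amplitude in absolute units, and we do not claim that it is cheap to compute.

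### C. Discussion on robustness

The estimator tolerates unbounded noise with light tails, and Gaussian noise in particular.

**Corollary 1:** *Let $d\ge2$ or $p<1/2$, and fix $\rho\in(1,2]$ and $B>0$. Assume (H1), (H2) and $\|\Lambda_n\|\ge A$, with $A$ known. Suppose that the $X_n$ share a spherical distribution such that $P[\|X_n\|>x\sigma_0]\le B(1+x)^Be^{-x^2/2}$ for all $x>0$. Run the estimator with $A/\rho$ as the unit of amplitude. Then, as the minimum SNR $S=A/\sigma_0$ tends to infinity,*
$$\limsup_{N\to\infty}\mathbb E\left|\hat\sigma^2/\sigma_0^2-1\right|\le\exp\left(-(1+o(1))\frac{S^2}{4\rho}\right).$$

*Proof:* In the chosen unit, $\sigma_0=\rho/S$, and $P[\|X_n\|>1]$ is at most $\zeta=\exp(-(1+o(1))S^2/(2\rho^2))$. Conditioning the noise on $\|X_n\|\le1$ gives a model within $C\zeta$ of the true distribution for $D_{1/N}$. It changes the variance by a quantity of the same exponential order as $\zeta$. Repeat the preceding proof with $\eta=C(\zeta+\sqrt{(\log N)/N})$. ∎

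By comparison, a moment censored at $A/2$ has relative bias $\exp(-(1+o(1))S^2/8)$ already for pure Gaussian noise, because of the discarded tail. Taking $\rho$ close to $1$ almost doubles this exponent, without knowledge of the noise shape.

## IV. EXAMPLES OF NON-IDENTIFIABILITY

We prove Theorem 2. The measures below are to be normalized to unit mass.

*Proof of statement (i):* Let $P$ put mass $1-p$ at the origin and spread mass $p$ uniformly on the unit sphere. It describes noise of variance $p/d$ without signals. It also describes signals of norm $1$ without noise.

*Proof of statement (ii):* For $0<r<1$, set $a=r+1/r$ and $\epsilon=(1-r)^2$. Define an even signed measure $k$ on $\mathbb Z$ by
$$k_0=1,\quad k_1=0,\quad k_2=-1,\quad k_i=a(-r)^{i-3}+\epsilon r^{i-3}\quad(i\ge3).$$
Put $f_b=\delta_{-1}+b\delta_0+\delta_1$ and $\mu_b=f_b*k$. Direct computation gives
$$\mu_a(0)=a,\quad\mu_a(1)=0,\quad\mu_a(2)=\epsilon,\quad\mu_a(3)=r^{-2}+\epsilon(a+r),$$
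and $\mu_a(i)=2a\epsilon r^{i-3}$ for $i\ge4$. As $r\to1$, the fraction of the mass of $\mu_a$ away from $0$ tends to $1/2$. Fix $r$ so that this fraction is less than $p$.

We have $\mu_b=\mu_a+(b-a)k$, and $|k|$ is bounded by a multiple of $\mu_a$. For $b\ne a$ close to $a$, the measure $\mu_b$ is therefore non-negative, vanishes at $\pm1$, and has less than a fraction $p$ of its mass away from $0$. Finally, $f_a*\mu_b=f_b*\mu_a$, while the two noise variances are $2/(2+a)$ and $2/(2+b)$.

*Proof of statement (iii):* We may assume $1<\rho<2$. Choose $a\in(\rho-1,1)$ and set $b=\rho-a\in(0,1)$. The measures $f=\delta_{-a}+a\delta_1$ and $g=\delta_b-b\delta_1$ have zero first moment. The finite signed measure
$$\nu=g*\sum_{i\ge0}(-a)^i\delta_{a+i(1+a)}$$
is carried by $[\rho,\infty)$ and satisfies $f*\nu=g$. For small $\epsilon>0$, let $\mu=\sum_{i\ge0}(\epsilon|\nu|)^{*i}$. Then
$$(f+\epsilon g)*\mu=f*\big(\delta_0+\epsilon(|\nu|+\nu)*\mu\big).$$
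Both sides are admissible, with probabilities of presence tending to $0$ with $\epsilon$. The variance of $f$ is $a$. That of $f+\epsilon g$ is different, since $\int(x^2-a)\,dg=(b-1)(b+a)\ne0$. ∎

## V. CONCLUSION AND PERSPECTIVES

For bounded spherical noise of unknown shape, the minimum amplitude required by trimming can be halved when $d\ge2$ or $p\le1/2$, and it cannot be lowered further. Except at the boundary $d=1$, $p=1/2$, the minimax exponent in this range is $\rho/4$.

Three questions remain open. At that boundary, we have only placed the exponent between $1/6$ and $\rho/4$. We have no lower bound matching Corollary 1. Finally, practical use calls for an estimator that attains the rate of Theorem 1 at a cost comparable to that of the DATE.

## APPENDIX A
## PROOF OF LEMMA 1

### A. A basic identity

For $i=1,2$, set
$$F_i(z)=\int j(z\|x\|)\,df_i,\qquad G_i(z)=\int h((z+\mathrm i\eta)\|x\|)\,d\gamma_i.$$
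Write $F=F_2$, $\Delta=G_2-G_1$ and
$$u(z)=\int_{\|x\|\ge\rho-1}h(z\|x\|)\,d(f_1-f_2),\qquad U(z)=\int_{\|x\|\ge\rho-1}j(z\|x\|)\,d(f_1-f_2).$$
The functions $F$ and $U$ are entire, even, and real on $\mathbb R$. On the positive axis, $U=u+\bar u$. We have
$$|F|\le e^{|y|},\qquad|U|\le2e^{|y|},\qquad|u|\le Ce^{-(\rho-1)y},\qquad|G_i|\le Ce^{-\rho y},\tag{2}$$
the last two bounds holding for $y\ge0$ and $|z|\ge1$.

The measure $f_i*\gamma_i$ is carried by $\{\|x\|\ge\rho-1\}$. Evaluate the two integrals defining $D_\eta$ at $z+\mathrm i\eta$ and apply (B3). The functions $F_i$, $U$ and $u$ have bounded derivatives when $y$ is bounded, so
$$F_1-F_2=U+O(\eta),\qquad u+F_1G_1-F_2G_2=O(\eta).$$
Consequently,
$$u+UG_1=F\Delta+O(\eta).\tag{3}$$
These relations hold for bounded $y\ge0$ and $1\le|z|\le1/(2\eta)$. When $d=1$, the restriction $|z|\ge1$ is not needed, here or in (2).

We have $\sigma_i^2=-F_i''(0)/F_i(0)$ and $F_i(0)\ge1-p$. Cauchy's estimates therefore give
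$$|\sigma_1^2-\sigma_2^2|\le C\Big(\eta+\max_{|z|=2}|U(z)|\Big).\tag{4}$$

### B. A bound on Hilbert transforms

Set $\tau=L\eta$. Let $\psi(x)$ equal $0$ for $x\le\tau/2$, equal $1$ for $x\ge\tau$, and equal $\log_2(2x/\tau)$ in between.

**Lemma 2:** *Let $Q$ be a complex polynomial of degree at most $m$. Let $G$ be the Fourier transform of a complex measure on $\mathbb R$ of total variation at most $\beta<1/2$. Then, for $0<a<b$,*
$$\left|\int_{a<|s|<b}\psi(|Q|)\operatorname{Arg}\big(1+G\,(1+\bar Q/Q)\big)\frac{ds}s\right|\le\frac{C(m+1)}{1-2\beta}.$$

*Proof:* Let $g_k=\psi(|Q|)\big((1+\bar Q/Q)/2\big)^k$. The function integrated against $ds/s$ is
$$\operatorname{Im}\sum_{k\ge1}(-1)^{k-1}(2G)^kg_k/k,$$
and $(2G)^k$ is the Fourier transform of a measure of total variation at most $(2\beta)^k$. It thus suffices to bound $\int_{a<|s|<b}e^{\mathrm ixs}g_k(s)\,ds/s$ by $Ck(m+1)$, uniformly in $x\in\mathbb R$.

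Up to a unimodular constant, $\bar Q/Q$ is the product of the factors $B_\zeta(s)=(s-\bar\zeta)/(s-\zeta)$ over the roots $\zeta$ of $Q$. Each factor has variation at most $2\pi$. The function $\psi(|Q|)$ has variation at most $2m$, since $|Q|^2$ has degree at most $2m$. Hence $g_k$ is bounded by $1$ and has variation at most $Ckm$. The primitive of $\sin(xs)/s$ is uniformly bounded, so integration by parts settles the sine part.

The cosine part is at most $\int_0^\infty|g_k(s)-g_k(-s)|\,ds/s$, and
$$|g_k(s)-g_k(-s)|\le\sum_\zeta\left(2\log\left|\frac{s+|\zeta|}{s-|\zeta|}\right|+k\,|B_\zeta(s)-B_\zeta(-s)|\right).$$
Each logarithm has integral at most $\pi^2/2$ against $ds/s$. By the Cauchy–Schwarz inequality,
$$\int_0^\infty|B_\zeta(s)-B_\zeta(-s)|\frac{ds}s=\int_{\mathbb R}\frac{2|\operatorname{Im}\zeta|\,ds}{|s-\zeta||s+\zeta|}\le2\pi.\qquad∎$$

### C. Proof of statement (i)

There are constants $t_*\ge1$ and $\beta<1/2$ such that $|G_1(t)|\le\beta$ for $t\ge t_*$. For $d=1$, take $\beta=q/2$. For $d\ge2$, use (B2).

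The entire functions with $|F(z)|\le e^{|z|}$ and $|F(0)|\ge1-p$ form a compact family, and each has a zero-free circle centred at $0$ with radius in $[t_*+1,t_*+2]$. We can therefore choose $t_0$ in this interval so that $|F|\ge c$ on $|z|=t_0$. Define
$$\Omega=\{z:t_0\le|z|\le L^2,\ 0\le\arg z\le\pi/2\},\qquad M=\eta+\max_{2t_0\le t\le L^{3/2}}|u(t)|.$$
We bound $M$ by a maximum principle on $\Omega$.

**Step 1: Correction of the phase.** Let $J=[t_*,L^2+1]$. At the points of $J$ where $|u|\ge\tau/2$, identity (3) gives
$$F\Delta/u=1+G_1(1+\bar u/u)+O(1/L).\tag{5}$$
This ratio thus stays in a fixed compact subset of the open right half-plane. The function $\varphi=\psi(|u|)\operatorname{Arg}(F\Delta/u)$ is bounded by $\pi/2$ on $J$. It is $C\eta^{-2}$-Lipschitz, because $|\Delta'|\le C/\eta$. Set
$$\Pi(z)=\exp\left(-\frac1\pi\int_J\varphi(s)\Big(\frac1{s-z}+\frac1{s+z}\Big)ds\right).$$
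This function is analytic for $y>0$, extends continuously to $\Omega$, and satisfies $|\Pi(-\bar z)|=|\Pi(z)|$. Its argument on $[t_0,L^2]$ is $-\varphi$. Since $F$ is real and $U-u=\bar u$ there,
$$\Delta\,\Pi\,(U-u)\ \text{ is real at the points of }[t_0,L^2]\text{ where }|u|>\tau.\tag{6}$$
We claim that
$$\big|\log|\Pi|\big|\le C\sqrt L\quad\text{on }\Omega.\tag{7}$$

Let $z=t+\mathrm iy\in\Omega$ and $r=e^{-\sqrt L}$. If $y\ge r$, then (7) follows by taking absolute values in the integral. If $y<r$, the same bound handles the term $1/(s+z)$ and the range $|s-t|>r$. On the remaining range, $\operatorname{Re}\frac1{s-z}$ differs from $I(|s-t|>y)/(s-t)$ by $O(1)$ in $L^1$. By the Lipschitz bound, the part $|s-t|<\eta^2$ contributes $O(1)$. We are left with
$$\int_{\max(y,\eta^2)<|s|<r}\varphi(t+s)\frac{ds}s.$$
Changing $\varphi$ by $O(1/L)$ changes this integral by $O(1)$. We make three such changes.

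- We replace $F\Delta/u$ by the main term of (5).
- We replace $u(t+s)$ by its Taylor polynomial of degree $m=\lceil3\sqrt L\rceil$. Since $u$ is analytic and bounded on the disc of radius $1/2$ about $t$, the Taylor error is at most $C(2r)^m\le\eta^2$. The expression depends on $u$ in a $C/\tau$-Lipschitz way.
- If $d\ge2$, we replace $G_1(t+s)$ by the constant $G_1(t)$. By (B2), the error is at most $C\sup_{x\ge1}x^{-1/2}\min(1,rx)\le C\sqrt r$.

If $d=1$, the function $s\mapsto G_1(t+s)$ is already the Fourier transform of a measure of total variation at most $\beta$. In both cases, Lemma 2 now gives (7).

**Step 2: Low frequencies.** We show that
$$|U|\le CM\ \text{ for }|z|\le2t_0,\qquad|u|+|\Delta|\le L^CM\ \text{ on }\Omega\cap\{|z|=t_0\}.\tag{8}$$
Let $T=L^{3/2}$, $k=\lceil L\rceil$ and $K(z)=\operatorname{sinc}^k((\rho-1)z/k)$. For large $L$, we have $|K|\ge1/2$ on $|z|\le2t_0$, and $|K(t)|\le\eta(T/|t|)^k$ for real $|t|\ge T$. Thus $|UK|\le2M$ on the two real half-lines $|t|\ge2t_0$, and $|UK|\le2e^{2|y|}$ everywhere.

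On the plane slit along these half-lines, $\operatorname{Re}\sqrt{4t_0^2-z^2}\ge|y|$. The function $UK\exp(-2\sqrt{4t_0^2-z^2})$ is therefore bounded there, and hence bounded by $2M$ by the Phragmén–Lindelöf principle. This proves the first part of (8).

The function $z^{d-1}u(z)K(z)$ is analytic for $y>0$, continuous for $y\ge0$, and decays at least like $|z|^{-2}$. By (B1), its real part on $\mathbb R$ is $|t|^{d-1}U(t)K(t)/2$. Schwarz's formula gives
$$z^{d-1}u(z)K(z)=\frac1{2\pi\mathrm i}\int_{\mathbb R}\frac{|t|^{d-1}U(t)K(t)}{t-z}\,dt.$$
For $|z|\le t_0+1$ and $y\ge\eta$, the modulus of the right side is at most $CMT^{d-1}\log(T/\eta)$. A shift by $\mathrm i\eta$ changes $u$ by $O(\eta)$, so $|u|\le L^CM$ on the arc in (8). The bound on $\Delta$ follows from (3) and $|F|\ge c$.

**Step 3: A maximum principle.** Let $\kappa=\rho-1-4/L\in(0,1)$, and let $\ell=O(\sqrt L)$ be an integer to be chosen below. With $\theta=\arg z$, define
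$$W=|\Delta\Pi|\,|F|^\kappa\,|z/t_0|^\ell\,\big|e^{-2z^2/L^3}\big|,$$
$$g_1=W\,|U-u|\,e^{\log^2|z|-\theta^2},\qquad g_2=W\max(|u|,|U|)\,e^{\log^2|z|-(\theta-\pi/2)^2}.$$
The two exponents are the harmonic functions $\operatorname{Re}(\log z)^2$ and $\operatorname{Re}(\log(-\mathrm iz))^2$. Hence $g_1$ and $g_2$ have subharmonic logarithms, and are subharmonic, for $y>0$.

Let $X$ be the maximum of $\max(g_1,g_2)$ on $\Omega$. Suppose that $X>0$, and let $z_*$ be a maximizer of least modulus. We claim that $z_*$ lies on one of the two circular arcs of $\partial\Omega$, or is a real point with $|u(z_*)|\le\tau$. Otherwise, one of three cases occurs.

- The point $z_*$ is interior. Then the function attaining $X$ is subharmonic near $z_*$.
- The point $z_*$ is imaginary. There $g_1\le2e^{-\pi^2/4}g_2$, so $g_2(z_*)=X$. Since $g_2(-\bar z)=g_2(z)$, the point $z_*$ is a local maximum of $g_2$ in the plane.
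- The point $z_*$ is real and $|u(z_*)|>\tau$. There $g_2\le2e^{-\pi^2/4}g_1$, so $g_1(z_*)=X$. By (6) and Schwarz reflection, setting $g_1(\bar z)=g_1(z)$ extends $g_1$ to a subharmonic function near $z_*$.

In each case a subharmonic function has a local maximum at $z_*$, so it is constant near $z_*$. This contradicts the minimality of $|z_*|$ and proves the claim.

**Step 4: Conclusion.** On the outer arc,
$$\big|e^{-2z^2/L^3}\big|=e^{-2L+4y^2/L^3}\le\eta^2e^{4y/L}.$$
Since $-\rho+\kappa+1+4/L=0$, bounds (2) and (7) give $g_i\le\eta^2e^{C\sqrt L\log L}$ there.

At a real point with $|u|\le\tau$, identity (3) gives $|F\Delta|\le C\tau$. Therefore
$$|\Delta||F|^\kappa=|\Delta|^{1-\kappa}|F\Delta|^\kappa\le C\tau^\kappa,$$
and $g_i\le\tau^{1+\kappa}e^{C\sqrt L\log L}\le\eta^\rho e^{C'\sqrt L\log L}$.

On the inner arc, (7) and (8) give $g_i\le e^{C_1\sqrt L}M^2$, where $C_1$ does not depend on $\ell$.

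Suppose that $M>2\tau$, and let $t$ attain the maximum defining $M$. Then $|u(t)|\ge M/2>\tau$, and (5) gives $|\Delta||F|^\kappa\ge|F\Delta|\ge cM$ at $t$. After enlarging $C_1$ independently of $\ell$, we get
$$X\ge g_1(t)\ge2^\ell e^{-C_1\sqrt L}M^2.$$
Choose the least $\ell$ with $2^\ell>e^{2C_1\sqrt L}$. Then $z_*$ is not on the inner arc, and
$$M^2\le X\le\eta^\rho e^{C\sqrt L\log L}.$$
The bound on $M^2$ also holds if $M\le2\tau$. Statement (i) follows from (4) and (8). ∎

### D. Proof of statement (ii)

Here $d=1$ and $|G_i|\le1/2$. The argument is a quantitative form of the classical winding proof of Sturm's oscillation theorem, recalled in [15]. Set
$$a=(\rho-1)/2,\quad K(z)=\operatorname{sinc}(az),\quad V=UK,\quad M=\eta+\max_{\mathbb R}|V|,\quad\mu=1+2\operatorname{Re}G_1\ge0.$$
Take real parts in (3) and multiply by $2K$. Since $K=O(\eta)$ for $|t|>1/(2\eta)$, we obtain
$$V\mu=2FK\operatorname{Re}\Delta+O(\eta)\quad\text{on all of }\mathbb R.\tag{9}$$

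Let $\Phi=V\Delta$, so that $|\Phi|\le Ce^{-ay}/(1+|z|)$ for $y\ge0$. At a real point where $\operatorname{Re}\Delta=0$, we have $|G_i+1/2|^2\le\mu/2$ for $i=1,2$. Hence $|\Delta|^2\le2\mu$, and (9) gives $|\Phi|^2\le CM\eta$.

With $\delta=C'\sqrt{M\eta}\ge\eta$, the closed curve $\Phi(\mathbb R\cup\{\infty\})$ therefore avoids the rays $\{\mathrm iv:v\in\mathbb R,\ |v|\ge\delta\}$. By the argument principle, $\Phi$ omits these rays in the upper half-plane. We can thus write $\Phi=\delta(w-1/w)/2$, with $w$ analytic and $\operatorname{Re}w>0$. The Schwarz–Pick lemma gives $|\partial_y\log|w||\le1/y$. At height $y=L/a$, we have $|\Phi|\le C\delta$, so $|w|^{\pm1}\le C$. It follows that $|\Phi|\le C\delta L$ on the line $y=1$.

Let $t_1$ maximize $|V|$ on $\mathbb R$. Multiply (9) by $V(t)\operatorname{sinc}^2(t-t_1)$ and integrate. Moving the contour on the right side to $y=1$ gives
$$\int V^2\mu\operatorname{sinc}^2(t-t_1)\,dt=2\operatorname{Re}\int FK\Phi\operatorname{sinc}^2(t-t_1)\,dt+O(M\eta)\le C\delta L.$$
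The function $V$ has exponential type at most $2$. By Bernstein's inequality, $|V|\ge(M-\eta)/2$ for $|t-t_1|\le1/4$. Since $\mu(t)=1+\int\cos(tx)e^{-\eta|x|}\,d\gamma_1$, the mean of $\mu$ on this interval is at least $1-\sup_{x\ge1}|\operatorname{sinc}(x/4)|>0$.

Therefore $(M-\eta)^2\le CL\sqrt{M\eta}$, which gives $M\le C\eta^{1/3}L^{2/3}$. Finally, $|V|\le Me^{2|y|}$ everywhere and $|K|\ge c$ on $|z|=2$, so (4) completes the proof. ∎

## APPENDIX B
## PROOF OF STATEMENT (i) OF THEOREM 1

We use the two-point bound [16, Theorem 2.2]. If two joint distributions of the sample have $\chi^2$ divergence at most $C$, then every estimator has mean absolute error at least $c|\sigma_1^2-\sigma_2^2|$ under one of them.

For $\rho=2$, take no signals, and let $\|X_n\|$ be Bernoulli with parameter $1/2$ or $1/2+N^{-1/2}$. This gives $R_N\ge cN^{-1/2}$.

Assume now that $1<\rho<2$. We add a small shell of radius $\rho/2$ to the noise, and show that a change in the signals imitates it almost exactly. In this appendix,
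$$b=1-\rho/2\in(0,1/2),\qquad n=d+3,\qquad n'=3n+d+1.$$
The parameter $T$ is large, and $\lambda=T^{-C_0}$ for a sufficiently large constant $C_0$. We write $s=\sqrt{T^2-z^2}$ for the branch with $\operatorname{Re}s\ge y$ in the upper half-plane, extended continuously to $\mathbb R$.

**Step 1: The two noise distributions.** For an integer $l\ge n$, let
$$w_l(v)=\sum_{i\ge0}\frac{(T^2/4)^i\,v_+^{\,i+l+(1-d)/2}}{i!\,\Gamma(i+l+(3-d)/2)}.$$
These functions are non-decreasing and satisfy $w_{l+1}'=w_l$. Hence $w_{l+1}\le w_l$ for $v\le1$.

The function $w_l(a^2-\|x\|^2)$ is a generalized Kaiser–Bessel window [17]. Its Fourier transform at frequencies of norm $z$ is
$$\pi^{d/2}(2a/s)^{l+1/2}I_{l+1/2}(as)=s^{-2l-1}\big[\vartheta_l(as)e^{as}-\vartheta_l(-as)e^{-as}\big],\tag{10}$$
where $I_{l+1/2}$ is the modified Bessel function and $\vartheta_l$ is a real polynomial of degree $l$. This transform is an entire function of $s^2$. Write $\vartheta=\vartheta_n$.

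Let $f=w_n(1-\|x\|^2)/Z$, where $Z\asymp T^{-n-1}e^T$ makes $f$ a probability density. Let $K$ be the Fourier transform of $w_{n'}(b^2-\|x\|^2)$, and define $k$ by
$$\hat k=\lambda Z^{-1}\vartheta(s)\vartheta(-s)K.$$
The product $\vartheta(s)\vartheta(-s)$ is a polynomial of degree $n$ in $T^2-z^2$. It acts as a differential operator of order $2n$ with coefficients $O(T^{2n})$. Since $n'\ge3n$,
$$|k(x)|\le C\lambda T^{2n}Z^{-1}w_n(b^2-\|x\|^2).$$

Let $\varsigma$ be the uniform distribution on the sphere of radius $\rho/2=1-b$. If $x'$ is on this sphere and $r=\|x-x'\|\le b$, then
$$1-\|x\|^2\ge1-\|x\|\ge b-r\ge b^2-r^2.$$
For $C_0$ large, it follows that $|k*\varsigma|\le f/2$. Both $f$ and $f+k*\varsigma$ are thus admissible noise densities, up to normalization.

A spherical function with Fourier transform $\Psi(s)$ has integral $\Psi(T)$ and second moment $\Psi'(T)/T$ per coordinate. For $f$ and $k$, formula (10) shows that $\Psi'(T)/\Psi(T)=O(1)$. With $\kappa=\int k\in[-1/2,1/2]$, the two noise variances therefore satisfy
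$$|\sigma_1^2-\sigma_2^2|=\frac{|\kappa|}{1+\kappa}\Big(\frac{\rho^2}{4d}+O(1/T)\Big)\ge T^{-C}e^{(b-1)T}=T^{-C}e^{-\rho T/2}.\tag{11}$$

**Step 2: Approximate division by $\hat f$.** Define
$$\Xi_1=\lambda s^{2n+1}\vartheta(-s)e^{-s}K,\qquad\Xi_2=\lambda\vartheta(-s)^2e^{-2s}K.$$
Formula (10) gives the exact identity
$$\hat f\,\Xi_1=\hat k-\Xi_2/Z.\tag{12}$$

By (10), the odd part of $\vartheta(-s)e^{-s}$ is divisible by $s^{2n+1}$. Each $\Xi_i/\lambda$ therefore has the form $A(s^2)+s^{2n+1}B(s^2)$, with $A$ and $B$ entire and independent of $T$. In particular, $\Xi_i$ is of class $C^n$ on $\mathbb R$, including at $\pm T$.

For $|s|\ge1$, the function $\Xi_i/\lambda$ is a sum of two terms, each the product of $e^{-(i\pm b)s}$ and a Laurent polynomial in $s$ of degree at most $-d-1$. Using $\partial_t=-(t/s)\partial_s$ and $|t|\le T+|s|$, we obtain
$$|\Xi_i^{(l)}(t)|\le\lambda T^C(1+|t|)^{-d-1}\qquad(t\in\mathbb R,\ 0\le l\le n),\tag{13}$$
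$$|\Xi_i(z)|\le C_T(1+|z|)^{-d-1}e^{-(i-b)y}\qquad(y\ge0).\tag{14}$$
The exponent $C$ in (13) does not depend on $C_0$.

**Step 3: The signals.** Let $\gamma$ be the density proportional to $\|x\|^{-n}I(\|x\|\ge\rho)$ with mass $q/2$. The measure $m=\varsigma*(\delta_0+\gamma)$ is carried by $\{\|x\|\ge\rho/2\}$. Put $H(z)=\int h(z\|x\|)\,dm$. By (B3), for $t>0$,
$$H(t)=h(\rho t/2)+c\,j(\rho t/2)\,t^{n-d}\int_{\rho t}^\infty h(r)r^{d-1-n}\,dr.$$
Thus $H$ and each of its derivatives are bounded for $t\ge1$.

Let $\nu_i$ be the spherical function whose Fourier transform at frequencies of norm $t>0$ is
$$2\operatorname{Re}(\Xi_iH)=\hat m\operatorname{Re}\Xi_i-2\operatorname{Im}\Xi_i\operatorname{Im}H.\tag{15}$$
Since $\hat f$ and $\hat k$ are real, (12) yields
$$f*\nu_1=k*m-\nu_2/Z.\tag{16}$$

Fourier inversion and (B1) give
$$\nu_i(x)=c\int_{\mathbb R}\Xi_i(t)\,t^{d-1}H(t)\,j(t\|x\|)\,dt.$$
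The integrand is analytic for $y>0$ and continuous for $y\ge0$. By (14) and (B2), it is bounded by $C_T(1+|z|)^{-2}e^{-(\rho+i-1-\|x\|)y}$. Closing the contour shows that
$$\nu_1=0\ \text{ for }\|x\|\le\rho,\qquad\nu_2=0\ \text{ for }\|x\|\le\rho+1.\tag{17}$$

On $[0,T)$, the function $\Xi_i$ is real and is a smooth function of $t^2$. By (13), the radial functions $\operatorname{Re}\Xi_i$ and $\operatorname{Im}\Xi_i\operatorname{Im}H$ are therefore of class $C^n$ on $\mathbb R^d$, and their derivatives up to order $n$ have $L^1$ norms at most $\lambda T^C$. Their inverse Fourier transforms are bounded by $\lambda T^C(1+\|x\|)^{-n}$. Since $n>d$, convolution with $m$ preserves this bound up to a constant. From (15) and (17), we conclude that $|\nu_i|\le\gamma/2$ when $C_0$ is large.

**Step 4: Comparison.** Consider the two densities
$$Q_1=(f+k*\varsigma)*(\delta_0+\gamma),\qquad Q_2=f*(\delta_0+\gamma+\nu_1).$$
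After normalization, both are models. Their signals have uniformly bounded second moments, because $n=d+3$.

By (16), $Q_1-Q_2=\nu_2/Z$. This difference is carried by $\{\|x\|\ge\rho+1\}$, where $Q_2\ge f*\gamma/2\ge c\gamma$. Hence $|Q_1-Q_2|\le CQ_2/Z$ everywhere, and the normalized distributions have $\chi^2$ divergence at most $C/Z^2$.

Choose $T$ so that $Z=\sqrt N$. Then $T\asymp\log N$ and $e^T\asymp\sqrt N\,T^{n+1}$. The $N$-fold products have $\chi^2$ divergence at most $(1+C/N)^N\le e^C$. The two-point bound and (11) give $R_N\ge N^{-\rho/4}(\log N)^{-C}$. ∎
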